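# Why an Unknown State Space Makes Forecast Aggregation Harder: A Proof by Hand

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Peng and Tang study the aggregation of two conditionally independent forecasts when the two state values are unknown. They place the minimax regret between $31/1326$ and $0.025512$, and conclude that it exceeds the minimax regret for the known state space $\{0,1\}$. Both their upper bound and this separation rely on numerical optimization.

We give a short proof of the separation that needs no computer. With known states, a rule that depends only on the product of the reported odds lets us merge the two experts into one. This yields an explicit rule with regret exactly $(5\sqrt5-11)/8$, which is optimal.

We do not recover the upper bound $0.025512$. For that statement we prove an exact reduction from seven parameters to five, and the weaker bound $(5\sqrt5-11)/4<0.0451$ for another rule in the same log-odds family.

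## 1 Introduction

Two laboratories test the same patient, and each reports a probability of relapse. The physician must combine the two numbers without knowing the base rate or the accuracy of either test. If the tests detect an underlying condition, she may not even know the relapse rates with and without it. Does this further ignorance cost her anything?

Chen, Peng and Tang [CPT26] answer yes. Let $R_{\rm known}$ be the minimax regret for two conditionally independent experts when the states are $0$ and $1$. Let $R_{\rm unknown}$ be the same quantity when the states are unknown points of $[0,1]$. Their main result has two parts.

- **Separation.** $R_{\rm known}<0.0226<31/1326\le R_{\rm unknown}$.
- **Guarantee.** With unknown states, the log-odds rule with weight $0.585$ has regret at most $0.025512$.

The fraction $31/1326$ comes from an explicit instance. Both decimal upper bounds come from a heuristic global search followed by grid refinement.

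### 1.1 Our Contributions

Throughout, $C=(5\sqrt5-11)/8=0.022542\ldots$

**Theorem 1.1.** $\;R_{\rm known}=C<\dfrac{31}{1326}\le R_{\rm unknown}\le 2C$.

This proves the separation at full strength and replaces $0.0226$ by the exact value. The separation uses only Lemmas 3.2 and 3.3 and Theorems 3.7 and 3.8. Once the experts are merged, no search over information structures remains: we bound the squared error by an affine function of the Bayesian posterior and take expectations.

**Where we fall short.** We do not prove the guarantee $0.025512$, which is the upper-bound theorem of [CPT26]. Lemma 3.5 shows that it is equivalent to an inequality in five variables, but we do not verify that inequality. Our bound $2C$ is weaker, and it is for weight $1/2$.

| Quantity | [CPT26] | This paper, by hand |
|---|---|---|
| $R_{\rm known}$, upper bound | $0.022599$ (numerical) | $C$, optimal (Theorem 3.8) |
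| $R_{\rm unknown}$, lower bound | $31/1326$ | $31/1326$ (Theorem 3.7) |
| $R_{\rm unknown}$, upper bound | $0.025512$ (numerical) | $2C<0.0451$ (Theorem 3.4) |

### 1.2 Related Work

Arieli, Babichenko and Smorodinsky [ABS18] introduced the known-state problem. They proved $R_{\rm known}\ge C$ and obtained $0.0250$ numerically. Guo et al. [GHH+25] computed a rule with estimated regret $0.0226$. We know of no earlier proof that $R_{\rm known}=C$.

We borrow the reduction to two-point report distributions from [ABS18]. The unknown-state model, the hard instance in Theorem 3.7, and the choice of log-odds rules for this problem come from [CPT26]. Multiplying odds is an older idea [Bor82, SBF+14]. Bounding an expected function of a posterior by an affine majorant is the easy direction of concavification [AM95, KG11].

## 2 Preliminary

Write $\bar t=1-t$, $o(t)=t/\bar t$ and $t_+=\max\{t,0\}$.

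**Environments.** The state $\theta$ takes values $a\le b$ in $[0,1]$, with $\lambda=\Pr[\theta=b]$ and mean $\mu$. The outcome $\omega$ is Bernoulli with mean $\theta$. Expert $i$ observes a signal $s_i$, and $s_1,s_2,\omega$ are independent given $\theta$. Put
$$p_i=\Pr[\theta=b\mid s_i],\qquad p=\Pr[\theta=b\mid s_1,s_2].$$
Expert $i$ reports $x_i=a+(b-a)p_i$. The Bayesian forecast is $z=a+(b-a)p$.

**Loss and regret.** Since $z=\mathbb E[\omega\mid s_1,s_2]$, the excess squared loss of a rule $f:[0,1]^2\to[0,1]$ is
$$L(f)=\mathbb E\big[(f(x_1,x_2)-\omega)^2-(z-\omega)^2\big]=\mathbb E\big[(f(x_1,x_2)-z)^2\big].$$
Let $\mathrm{Reg}[f]$ be its supremum over all environments, so that $R_{\rm unknown}=\inf_f\mathrm{Reg}[f]$. Restricting to $(a,b)=(0,1)$ defines $R_{\rm known}$. The report pairs $(0,1)$ and $(1,0)$ have probability zero, and we ignore them. *Reflection* replaces every state, outcome and forecast $t$ by $\bar t$.

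**The constant.** We use
$$\max_{0\le t\le1}\frac{t(1-t)^2}{(1+t)^2}=4C. \tag{1}$$
Indeed, the logarithmic derivative $1/t-4/(1-t^2)$ vanishes in $(0,1)$ only at $t=\sqrt5-2$.

## 3 Aggregation Through the Product of the Odds

### 3.1 Odds-Product Aggregation Functions

**Definition 3.1.** An *odds-product rule* has the form $f(x_1,x_2)=\Phi(\rho)$ with $\rho=o(x_1)o(x_2)$. Here $\Phi:[0,\infty]\to[0,1]$ is continuous, $\Phi(0)=0$, and $\Phi(1/\rho)=1-\Phi(\rho)$.

- The *log-odds rule* $f_\alpha$, for $\alpha>0$, has $\Phi(\rho)=\rho^\alpha/(1+\rho^\alpha)$.
- The *cubic rule* $f^*$ outputs the unique $F$ with
$$\rho=\frac{F}{4\bar F^3}\quad(\rho\le1,\ F\le\tfrac12),\qquad\qquad \rho=\frac{4F^3}{\bar F}\quad(\rho\ge1,\ F\ge\tfrac12).$$

These rules commute with reflection. They make no error when a report is $0$ or $1$, so our pointwise estimates omit that case.

**Lemma 3.2 (Merging the experts).** If $0<\lambda<1$, every odds-product rule satisfies $f(p_1,p_2)=f(\lambda,p)$. In particular, with states $0$ and $1$,
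$$L(f)=\mathbb E\big[(f(\mu,z)-z)^2\big],\qquad \mathbb E[z]=\mu .$$

*Proof.* Bayes' rule and conditional independence give $o(p_1)o(p_2)=o(\lambda)o(p)$. ∎

The next lemma explains the cubic rule. For $\rho\le 1$, that rule outputs the smallest forecast satisfying the hypothesis.

**Lemma 3.3 (Underestimates).** Let $u,z,F\in(0,1)$ and $\rho=o(u)o(z)$. If $4\rho\bar F^3\le F$, then
$$(z-F)_+^2\le Cz/u .$$
The hypothesis holds for $F=f^*(u,z)$ and for $F=f_{1/2}(u,z)$.

*Proof.* Assume $F<z$. Put $t=o(F)/o(z)<1$ and $\sigma=\sqrt\rho\,\bar F/F$, so the hypothesis reads $4\sigma^2F\bar F\le1$. We have
$$z-F=z\bar F(1-t),\qquad z=\frac1{1+t\bar F/F},\qquad u=\frac{t\rho\bar F/F}{1+t\rho\bar F/F}.$$
By Cauchy–Schwarz and then (1),
$$\frac{u(z-F)^2}{z}=\frac{\sigma^2F\bar F\,t(1-t)^2}{(1+t\bar F/F)(1+t\rho\bar F/F)}\le\frac{\sigma^2F\bar F\,t(1-t)^2}{(1+t\sigma)^2}\le 4C\max\{1,\sigma^2\}F\bar F\le C .$$
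For $f_{1/2}$ we have $\sigma=1$. For $f^*$, the quantity $4\sigma^2F\bar F$ equals $1$ on the first branch and $(4F\bar F)^2$ on the second. ∎

### 3.2 Regret Bounds for an Unknown State Space

**Upper bound analysis.** This part is not needed for the separation.

**Theorem 3.4.** $\mathrm{Reg}[f_{1/2}]\le2C$.

The proof has two steps. We first locate the worst environments, and then bound overestimates and underestimates separately on them.

Call an environment *one-sided* if $b=1$, both signals take values in $\{\mathsf L,\mathsf H\}$, and expert 1 always sees $\mathsf H$ in state $1$. Such an environment has five parameters: $a$, $\lambda$, $q=\Pr[s_1=\mathsf H\mid\theta=a]$, and two probabilities for expert 2.

**Lemma 3.5 (Reduction to one-sided environments).** For every odds-product rule $f$, including $f_{0.585}$, $\mathrm{Reg}[f]$ equals the supremum $S$ of $L(f)$ over one-sided environments.

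*Proof.* A distribution on an interval is a mixture of distributions with the same mean supported on at most two points. Taking $a=0$ and $q=1$ therefore gives
$$\mathbb E\big[(f(u,Z)-Z)^2\big]\le S\quad\text{for every random }Z\in[0,1]\text{ with mean }u. \tag{2}$$
This covers every environment in which one report is constant, since $z$ is then the other report.

Now let $a<\mu<b$, and let $P_i$ be the law of $x_i$. Put $d_i=x_i-\mu$, $A=1/(\mu-a)$ and $B=1/(b-\mu)$. Relative to $P_i$, the report $x_i$ has density $1+Ad_i$ in state $b$ and $1-Bd_i$ in state $a$. Conversely, these densities define an environment for any $P_1,P_2$ on $[a,b]$ with mean $\mu$. Averaging over the states, with $\lambda=B/(A+B)$, gives
$$L(f)=\iint\frac{\big(w(f-\mu)-d_1-d_2-(A-B)d_1d_2\big)^2}{w}\,dP_1\,dP_2,\qquad w=1+ABd_1d_2,$$
where $0/0=0$.

This is linear in each $P_i$, so we may assume each report takes exactly two values. Let $m$ and $M$ be the smallest and largest of the four values. Since $(s,w)\mapsto s^2/w$ is convex, $L(f)$ is convex in $A$ and in $B$ separately. Holding $P_1,P_2$ fixed, we may thus assume $a\in\{0,m\}$ and $b\in\{M,1\}$.

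If $(a,b)=(0,1)$, apply Lemma 3.2 and (2). If $(a,b)=(m,1)$, the environment is one-sided up to exchanging the experts. The case $(0,M)$ is its reflection.

It remains to treat $(a,b)=(m,M)$. If one expert reports both $a$ and $b$, then $z$ is that expert's report. We apply (2) conditionally on the other report.

Otherwise, say $x_1\in\{a,x\}$ and $x_2\in\{y,b\}$ with $a<y<x<b$. Write $r_t=(t-a)/(b-t)$. Calibration of the reports forces the joint law to have the following form.

| State | Reports $(a,y)$ | Reports $(x,y)$ | Reports $(x,b)$ |
|---|---|---|---|
| $a$ | $n_b/r_y-n_a$ | $n_a$ | $0$ |
| $b$ | $0$ | $n_b$ | $r_xn_a-n_b$ |

The pairs $(n_a,n_b)$ that make this a probability distribution form a segment. Each gives a conditionally independent environment, because in each state one report is constant. The loss is convex along the segment, again by convexity of $s^2/w$. At either endpoint an outer column vanishes, so one report is constant and (2) applies. ∎

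We need two more estimates for $f_{1/2}$. They are proved in Appendix A.

**Lemma 3.6.** If $0<u\le z<1$, then
$$\big(z-f_{1/2}(u,z)\big)^2\le\min\Big\{\frac{\bar u^2z}{16u},\ \frac{z-u}{30u}\Big\}.$$

*Proof of Theorem 3.4.* Take a one-sided environment and put $h=f_{1/2}(x_1,x_2)$. We may assume $a<1$ and $0<\lambda<1$, since otherwise $h=z$. The loss has three parts.

*Underestimates.* We have $o(x_i)=(a+o(p_i))/\bar a$. Cauchy–Schwarz and Lemma 3.2 give $h\ge a+\bar af_{1/2}(\lambda,p)$. Hence $(z-h)_+\le(p-f_{1/2}(\lambda,p))_+$. Since $\mathbb E[p]=\lambda$, Lemmas 3.3 and 3.6 bound this part by $\min\{C,\bar\lambda^2/16\}$.

*Overestimates when $s_1=\mathsf H$.* Here $x_2\le z$, so $h\le f_{1/2}(x_1,z)$. The reflection of Lemma 3.3 gives $(h-z)_+^2\le C\bar z/\bar x_1$. Since $\mathbb E[z\mid s_1]=x_1$, this part is at most $C(\lambda+\bar\lambda q)$.

*Overestimates when $s_1=\mathsf L$.* This event has probability $\bar\lambda\bar q$, and on it $z=a\le x_2$. The reflections of Lemmas 3.3 and 3.6 give
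$$(h-a)^2\le\min\Big\{\frac{C\bar a}{\bar x_2},\frac{x_2-a}{30\bar x_2}\Big\}=\frac{\min\{C,p_2/30\}}{\bar p_2}.$$
Given the event, $s_2$ has density $\bar p_2/\bar\lambda$ relative to its unconditional law. So this part is at most $\bar q\min\{C,\lambda/30\}$.

The sum of the three bounds is affine in $q$, and is at most $2C$ at $q=1$. At $q=0$ it is
$$\min\{C,\bar\lambda^2/16\}+C\lambda+\min\{C,\lambda/30\}.$$

- For $\lambda\le2/5$, this is at most $C+\frac25(C+\frac1{30})<2C$, because $C>1/45$.
- For $2/5\le\lambda\le2/3$, it is at most $\bar\lambda^2/16+\lambda(C+\frac1{30})$. This convex function is below $0.045<2C$ at both endpoints.
- For $\lambda\ge2/3$, we have $\bar\lambda^2/16\le\bar\lambda/48\le C\bar\lambda$, so it is at most $2C$. ∎

**Lower bound analysis.** We use one of the two mirror-image environments of [CPT26]. Symmetrizing the rule removes the need for the other.

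**Theorem 3.7.** Every rule $f$ has $\mathrm{Reg}[f]\ge31/1326$.

*Proof.* Regret is convex in $f$, and it is invariant under reflection and under exchanging the experts. By averaging, we may assume $f(x,y)=f(y,x)=1-f(\bar x,\bar y)$. Then $f(\frac16,\frac56)=\frac12$. Writing $\delta=f(\frac16,\frac16)$, we also have $f(\frac56,\frac56)=1-\delta$.

Let the states $\frac16$ and $1$ be equally likely. Each expert sees $\mathsf H$ with probability $\frac14$ in state $\frac16$, and always in state $1$. The reports are then $\frac16$ after $\mathsf L$ and $\frac56$ after $\mathsf H$.

| Signals | Probability | $z$ | $f$ |
|---|---|---|---|
| both $\mathsf L$ | $9/32$ | $1/6$ | $\delta$ |
| different | $6/32$ | $1/6$ | $1/2$ |
| both $\mathsf H$ | $17/32$ | $97/102$ | $1-\delta$ |

Minimizing over $\delta$,
$$L(f)=\frac1{48}+\frac9{32}\Big(\delta-\frac16\Big)^2+\frac{17}{32}\Big(\delta-\frac5{102}\Big)^2\ge\frac1{48}+\frac{9\cdot17}{32\cdot26}\Big(\frac2{17}\Big)^2=\frac{31}{1326}.\qquad∎$$

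### 3.3 Optimality of the Cubic Rule in the Known-State Setting

**Theorem 3.8.** Every random $z\in[0,1]$ with mean $u$ satisfies $\mathbb E[(f^*(u,z)-z)^2]\le C$. Hence, by Lemma 3.2, $f^*$ has regret at most $C$ when the states are $0$ and $1$.

*Proof.* We may assume $0<u<1$. Put $F=f^*(u,z)$ and $K=4o(u)$. Definition 3.1 gives
$$z=\frac{F}{F+K\bar F^3},\qquad F-z=z\bar F(K\bar F^2-1)\qquad\text{if }F\le\tfrac12, \tag{3}$$
$$F-z=\bar zF(1-16F^2/K)\qquad\text{if }F\ge\tfrac12. \tag{4}$$

*Case 1: $u\le5/13$, so $K\le5/2$.* We show that $(F-z)^2\le Cz/u$, whose right side has expectation $C$. Lemma 3.3 covers $F\le z$.

Suppose $F>z$. By (4) we have $F<\frac12$, and then (3) gives
$$0<K\bar F^2-1\le K\bar F^2-(1-F^2)=\bar F\big(K-1-(K+1)F\big).$$
Using $z\le F/(K\bar F^3)$ and maximizing the resulting cubic in $F$,
$$\frac{(F-z)^2}{z}\le\frac{F\big(K-1-(K+1)F\big)^2}{K}\le\frac{4(K-1)^3}{27K(K+1)}\le\frac2{35}.$$
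The last step holds because the preceding expression increases on $1<K\le5/2$. Finally, $2u/35\le2/91<C$. Reflection handles $u\ge8/13$.

*Case 2: $5/13\le u\le8/13$.* Define the positive numbers
$$\beta_0=0.49-0.17/u,\qquad\beta_1=0.49-0.17/\bar u .$$
We claim that
$$|F-z|\le\beta_0\bar z+\beta_1z. \tag{5}$$
Reflection preserves the range of $u$ and the right side, so it suffices to bound $F-z$.

Let $F\ge\frac12$. Since $K<12$, the function $F(1-16F^2/K)$ decreases on this range. So (4) gives $F-z\le\bar z(1-\frac1{2u})\le\beta_0\bar z$, where the last step uses $u\le11/17$.

Let $F\le\frac12$. By (3), the required bound is equivalent to
$$\bar uF(\bar F+\beta_1)-4u\bar F^3(F-\beta_0)\ge0 .$$
For fixed $F$ the left side is affine in $u$, so we need only check the two endpoints. There $(K,\beta_0,\beta_1)$ equals $(2.5,\,0.048,\,0.21375)$ or $(6.4,\,0.21375,\,0.048)$. Put $v=\bar F\ge\frac12$. After division by $\bar u$, the left side is
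$$Kv^4-K(1-\beta_0)v^3-v^2+(1-\beta_1)v+\beta_1 .$$
At the two endpoints this equals, exactly,
$$d^2(2.5v^2+1.87v+0.37275)+0.06885\,d+0.002960625,\qquad d=v-0.85,$$
$$d^2(6.4v^2+2.904v+0.1408)+0.0102944\,d+0.000259008,\qquad d=v-0.62 .$$
Each bracket exceeds $1$. Replacing it by $1$ leaves a quadratic in $d$ with negative discriminant. This proves (5).

By convexity, (5) gives $(F-z)^2\le\beta_0^2\bar z+\beta_1^2z$. With $r=1/(u\bar u)\in[4,\,4.225]$, the expectation of the right side is
$$\beta_0^2\bar u+\beta_1^2u=0.2401-0.1666(r-2)+0.0289(r^2-3r).$$
This is convex in $r$. It equals $0.0225$ at $r=4$ and is below $0.019$ at $r=4.225$. It is therefore below $C$ throughout. ∎

*Proof of Theorem 1.1.* Theorems 3.8 and 3.7 give the separation $R_{\rm known}\le C<31/1326\le R_{\rm unknown}$. Theorem 3.4 gives $R_{\rm unknown}\le2C$. The inequality $R_{\rm known}\ge C$, which the separation does not use, is part of [ABS18, Theorem 2]. ∎

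## A Proof Deferred from Section 3.2

*Proof of Lemma 3.6.* Assume $u<z$. Put $h=f_{1/2}(u,z)$ and $t=o(h)/o(z)=o(u)/o(h)<1$. Then
$$z=\frac h{h+t\bar h},\qquad u=\frac{th}{th+\bar h},\qquad z-h=z\bar h(1-t),\qquad z-u=z\bar u(1-t^2).$$
With $k=h(1-t)$, substitution gives
$$\frac{u(z-h)^2}{\bar u^2z}=z\cdot t(1-t)\cdot k(1-k)\le\frac1{16}.$$

For the second bound, weighted AM–GM gives $h+t\bar h\ge5(h/4)^{4/5}(t\bar h)^{1/5}$. Therefore
$$\frac{u(z-h)^2}{z-u}=zh\bar h\,\frac{t(1-t)}{1+t}\le\frac{4^{4/5}}5\cdot h^{6/5}\bar h^{4/5}\cdot\frac{t^{4/5}(1-t)}{1+t}.$$
Logarithmic differentiation shows that the last two factors are largest at $h=3/5$ and $t=(\sqrt{41}-5)/4$, respectively. The product is thus at most $0.607\cdot0.261\cdot0.208<1/30$. ∎
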